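# The strong AGP condition under random rewriting of analytic constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

The strong Approximate Gradient Projection (AGP) condition of Martínez and Svaiter may change when the equality constraints are recombined or added to the inequalities. For analytic, or $C^1$ subanalytic, constraints and a negative activity threshold $\gamma$, we determine the points that satisfy it under every such rewriting. We prove that two descriptions are enough to identify these points: the given one and a random one. The exceptional choices form a null set that depends neither on the point nor on the objective function. The same holds for the complementary approximate KKT condition. At a point fixed in advance the random description alone is enough, owing to a Bochnak–Łojasiewicz inequality for systems. Examples show that a single constant rewriting need not serve all points, that no finite list of them serves all polynomial problems, and that the results fail for $C^\infty$ constraints.

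**Keywords.** Sequential optimality conditions, approximate gradient projection, reformulation, subanalytic functions.

**AMS:** 90C30, 90C46, 32B20

## 1 Introduction

A sequential optimality condition judges a feasible point by the approximate solutions that surround it. For this reason it can hold at minimizers without constraint qualifications. For the same reason it depends on the behavior of the constraint functions outside the feasible set.

Martínez and Svaiter [10] met this dependence when they introduced the AGP condition. They exhibited a convex program in which AGP holds at a point that is not a minimizer, and they gave two remedies. One is to admit only sequences that satisfy the affine equations exactly. The other is to split each equation into two inequalities, which yields the *strong* AGP condition.

The second remedy treats the equations one at a time, so it depends on the basis in which they are written. Consider minimizing $-y$ subject to $u=0$ and $yu=0$. (These constraints appear in [4].) There are no minimizers, yet every feasible point satisfies AGP. The strong condition rejects all of them except the origin. If we subtract $\sigma$ times the first equation from the second, the origin is rejected too, but the point with $y=\sigma$ is now accepted.

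This raises two questions. Which points are accepted however the constraints are written? How many descriptions must be examined to recognize them? The rewritings that we allow replace the equations by an equivalent system of combinations of them, and add combinations of the equations to the inequalities. The coefficients may depend on the point. These operations change neither the feasible set nor the KKT points.

We answer both questions for $C^1$ subanalytic constraints, a class that includes all analytic ones, when the threshold $\gamma$ of [10] is negative. The points that are always accepted are those that pass one projection test, which we call *wide AGP*. It is obtained by relaxing each linearized constraint of the AGP test by the norm of the residual of the equations. Our main result, Theorem 3, says that two descriptions suffice. For almost every rewriting that rotates the equations and adds constant multiples of them to the inequalities, a point that satisfies strong AGP before and after this rewriting satisfies it after all rewritings. One random choice works for all feasible points and all objective functions at once.

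The closest earlier work concerns a fixed description of the constraints. AGP is compared with other sequential conditions in [1], and the associated constraint qualifications are determined in [3]. The complementary approximate KKT (CAKKT) condition of [4] is strictly stronger than AGP. Prado, Santos and Simões [12] used desingularization to show that, for analytic constraints, CAKKT is equivalent to a weighted variant that many algorithms satisfy. Our Lemma 2 is a preliminary result of the same kind. CAKKT still accepts the origin in the example above, and our theorems apply to it as well.

Several ingredients are borrowed. The necessity of wide AGP comes from the usual penalty argument [5, 10], and products of multiplier norms with small distances are familiar from fuzzy subdifferential calculus [7]. Theorem 2 extends to systems the inequality of Bochnak and Łojasiewicz [6] for one function. Inequalities of this type are false for general analytic maps and are usually imposed as hypotheses [11]. To prove ours we differentiate a family of bad sequences with respect to a generic parameter. This idea is taken from Teissier's idealistic Bertini theorem [13] and from the transversality of general translates [9]. As far as we know, Theorems 2 and 3 are new.

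Section 2 defines wide AGP and shows that it is invariant and necessary. Section 3 contains the main theorems and the counterexamples. Section 4 draws conclusions.

## 2 The invariant condition

The problem under study is

$$\text{Minimize } f(x)\quad\text{subject to}\quad g(x)\le 0,\quad h(x)=0, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^p$ and $h:\mathbb R^n\to\mathbb R^m$ are of class $C^1$, with $m\ge1$ and $p\ge0$. The feasible set is $\Omega$. We write $\|\cdot\|$ for the Euclidean norm, $a_+=\max\{a,0\}$ and $a_-=\max\{-a,0\}$. The letter $M$ denotes positive constants that may change from line to line.

Fix $\gamma\in[-\infty,0)$. For $x\in\mathbb R^n$ we define three polyhedra of steps $d\in\mathbb R^n$:

$$
\begin{array}{lll}
D(x): & h_j'(x)d=0, & g_i'(x)d\le g_i(x)_-\,;\\[2pt]
D_S(x): & -h_j(x)_+\le h_j'(x)d\le h_j(x)_-\,, & g_i'(x)d\le g_i(x)_-\,;\\[2pt]
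D_W(x): & |h_j'(x)d|\le\|h(x)\|, & g_i'(x)d\le g_i(x)_-+\|h(x)\|.
\end{array}
$$

Here $j=1,\dots,m$, and $i$ runs over the indices with $g_i(x)>\gamma$. Let $d(x)$, $d_S(x)$ and $d_W(x)$ be the projections of $-\nabla f(x)$ onto these sets. The first is the AGP vector of [10]. The second is the strong AGP vector of [10] whenever $\|h(x)\|<|\gamma|$, and in particular near $\Omega$.

A sequence $x^k\to x^*\in\Omega$ is an *AGP*, *strong AGP* or *wide AGP sequence* if $d(x^k)$, $d_S(x^k)$ or $d_W(x^k)$, respectively, tends to zero. The point $x^*$ satisfies the corresponding condition if such a sequence exists.

For $\lambda\in\mathbb R^m$ and $\mu\in\mathbb R^p_+$ we define the following functions of $(x,\lambda,\mu)$:

$$
\begin{aligned}
w&=h'(x)^T\lambda+g'(x)^T\mu, &\qquad s&=\sum_j(\lambda_jh_j(x))_-+\sum_i\mu_i\,g_i(x)_-\,,\\
e&=(\|\lambda\|_1+\|\mu\|_1)\,\|h(x)\|, &\qquad c&=\sum_j|\lambda_jh_j(x)|+\sum_i\mu_i|g_i(x)|.
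\end{aligned}
$$

Multipliers $\mu$ are always nonnegative, and a superscript $k$ indicates evaluation at $(x^k,\lambda^k,\mu^k)$. The CAKKT condition [4] holds at $x^*\in\Omega$ if there are $x^k\to x^*$ and multipliers with $w^k\to-\nabla f(x^*)$ and $c^k\to0$.

We first express the projection tests by multipliers. Compare the treatment of AGP in [3].

**Lemma 1.** *Let $x^k\to x^*\in\Omega$.*

*(a) The sequence is a strong AGP sequence if and only if there are multipliers with $w^k\to-\nabla f(x^*)$ and $s^k\to0$.*

*(b) It is a wide AGP sequence if and only if there are multipliers with $w^k\to-\nabla f(x^*)$ and $s^k+e^k\to0$.*

*Proof.* Each polyhedron has the form $\{d\mid a_l^Td\le b_l \text{ for all } l\}$ with $b_l\ge0$. Let $d$ be the projection of $-\nabla f(x)$. Its optimality conditions give $\nu\ge0$ such that

$$\nabla f(x)+\sum_l\nu_la_l=-d,\qquad \sum_l\nu_lb_l=-(\nabla f(x)+d)^Td\le\|\nabla f(x)\|\,\|d\|.$$

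Conversely, take any $\nu\ge0$ and put $r=\nabla f(x)+\sum_l\nu_la_l$. Since the polyhedron contains $0$,

$$\|d\|^2\le-\nabla f(x)^Td\le\sum_l\nu_lb_l+\|r\|\,\|d\|.$$

So the projections tend to zero if and only if one can choose $\nu^k\ge 0$ for which both $r$ and $\sum_l\nu_lb_l$ tend to zero.

Let $\lambda_j$ be the difference of the multipliers of the two rows that come from $h_j$. For given $(\lambda,\mu)$, the least value of $\sum_l\nu_lb_l$ is $s$ in the case of $D_S$. In the case of $D_W$ it is $e+\sum_i\mu_ig_i(x)_-$, which lies between $(s+e)/2$ and $s+e$.

Finally, the polyhedra have no rows for the indices with $g_i(x^k)\le\gamma$. For such indices $\mu_i^k\le s^k/|\gamma|$, so these multipliers can be replaced by zero when $s^k\to0$. □

In particular, wide AGP and CAKKT both imply strong AGP.

A pair $(\hat g,\hat h)$ is a *rewriting* of $(g,h)$ at $x^*$ if there are $C^1$ matrix functions $C,P,Q$ such that, near $x^*$,

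$$\hat g(x)=g(x)+C(x)h(x),\qquad \hat h(x)=P(x)h(x),\qquad h(x)=Q(x)\hat h(x). \tag{2}$$

The number of equations may change. The relation is symmetric, because $g=\hat g-CQ\hat h$.

**Property 1.** *A rewriting at $x^*\in\Omega$ does not change the wide AGP sequences that converge to $x^*$.*

*Proof.* Given $(\lambda,\mu)$, put $\hat\lambda(x)=Q(x)^T(\lambda-C(x)^T\mu)$. Then

$$\lambda^Th(x)+\mu^Tg(x)=\hat\lambda(x)^T\hat h(x)+\mu^T\hat g(x).$$

Let $\hat w,\hat s,\hat c,\hat e$ refer to the new constraints, evaluated at $(x,\hat\lambda(x),\mu)$. Differentiation gives $w=\hat w+\hat\lambda'(x)^T\hat h(x)$. Near $x^*$ we have

$$\|\hat\lambda\|+\|\hat\lambda'\|\le M(\|\lambda\|_1+\|\mu\|_1),\qquad \|\hat h\|+\|\hat g-g\|\le M\|h\|.$$

Therefore

$$\|\hat w-w\|\le Me,\qquad \hat e\le Me,\qquad \hat s\le s+Me,\qquad \hat c\le c+Me. \tag{3}$$

The claim follows from Lemma 1(b) and symmetry. □

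**Theorem 1.** *Every local minimizer of (1) satisfies wide AGP. If $f$ and the $g_i$ are convex and $h$ is affine, every feasible point that satisfies wide AGP is a minimizer.*

*Proof.* Let $x^*$ minimize $f$ on $\Omega\cap\mathcal B$, where $\mathcal B$ is a closed ball centered at $x^*$. Put $\Phi=\|h\|^2+\|g_+\|^2$, and let $x^k$ minimize $f(x)+\|x-x^*\|^2+\frac k2\Phi(x)$ on $\mathcal B$. Then

$$f(x^k)+\|x^k-x^*\|^2+\tfrac k2\Phi(x^k)\le f(x^*).$$

Hence every cluster point of $\{x^k\}$ is feasible and must equal $x^*$. So $x^k\to x^*$, and the same inequality gives $k\Phi(x^k)\to0$.

Take $\lambda^k=kh(x^k)$ and $\mu^k=kg(x^k)_+$. For large $k$ the point $x^k$ is interior to $\mathcal B$, so $w^k=-\nabla f(x^k)-2(x^k-x^*)$. Moreover, $s^k=0$ and $e^k\le\sqrt{m+p}\,k\Phi(x^k)$. Thus Lemma 1(b) applies.

The second assertion holds because strong AGP is sufficient for optimality under these convexity assumptions [10, Theorem 4]. □

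The next property connects wide AGP with the first remedy of [10]. Its hypothesis (4) is satisfied by affine equations.

**Property 2.** *Assume that $g'$ and $h'$ are Lipschitz near $x^*\in\Omega$ and that, for some $L>0$ and all $x$ near $x^*$,*

$$\operatorname{dist}(x,h^{-1}(0))\le L\|h(x)\|. \tag{4}$$

*Then $x^*$ satisfies wide AGP if and only if it is the limit of an AGP sequence with $h(x^k)=0$ for all $k$. If $p=0$, this happens if and only if $x^*$ is a KKT point.*

*Proof.* Where $h$ vanishes, $d_W=d$. This proves one implication. For the other, take a wide AGP sequence with the multipliers of Lemma 1(b). Replace $x^k$ by a nearest zero $z^k$ of $h$ and keep the multipliers. By (4), this changes $w^k$ by at most $Me^k$ and increases $s^k$ by at most $Me^k$. The new value of $e$ is zero. So $z^k\to x^*$ and $d(z^k)=d_W(z^k)\to0$.

Now let $p=0$. At a KKT point the constant sequence is a wide AGP sequence. For the converse, take $z\in\Omega$ near $x^*$ and $v\perp\ker h'(z)$. Let $z_t$ be a point of $\Omega$ nearest to $z+tv$. As $t\downarrow0$, the vectors $(z_t-z)/t$ have a cluster point $d\in\ker h'(z)$, and (4) gives

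$$\|v\|\le\|v-d\|\le L\|h'(z)v\|.$$

So the nonzero singular values of $h'(z^k)$ are at least $1/L$ for large $k$. The multipliers in $h'(z^k)^T\lambda^k\to-\nabla f(x^*)$ can therefore be chosen bounded, and any cluster point is a KKT multiplier. □

The last assertion is in the spirit of [2], where error bounds are shown to control the multipliers of an augmented Lagrangian method.

**Remark.** It is pointed out in [10] that splitting the equations makes the subproblems combinatorial. When $p=0$, wide AGP avoids this cost. By Lemma 1(b), it can be tested through the value of

$$\min_\lambda\ \|\nabla f(x)+h'(x)^T\lambda\|^2+\|h(x)\|^2\|\lambda\|^2,$$

which is a single linear least squares problem.

## 3 Equivalence in the subanalytic case

We call the constraints *subanalytic* if $g$ and $h$ are $C^1$ and their restrictions to every closed ball have subanalytic graphs. Analytic functions and $C^1$ semialgebraic functions have this property. Nothing beyond $C^1$ is asked of $f$.

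Let $\mathcal G=O(m)\times\mathbb R^{p\times m}$, where $O(m)$ is the orthogonal group. We give $\mathcal G$ the product of the Haar and Lebesgue measures. Each $\xi=(A,C)\in\mathcal G$ defines the constant rewriting

$$g_\xi=g+Ch,\qquad h_\xi=Ah.$$

We write $w_\xi,s_\xi,c_\xi$ for the associated functions. The function $e$ does not depend on $\xi$, since $\|Ah\|=\|h\|$.

Below, *definable* means globally subanalytic. Subanalytic constraints and their first derivatives are definable on every ball. We use three standard facts; see [8].

**(S1)** A set described by a first-order formula involving definable sets is definable. From a definable family of nonempty sets one can select a point of each set by a definable map.

**(S2)** A definable subset of $\mathbb R^N$ is null or has interior points. A definable function on a nonempty open set $U$ is $C^1$ on some open cube in $U$. A definable function on $U\times(0,1)$ is $C^1$ on $V\times(0,\tau)$ for some open cube $V\subset U$ and some $\tau>0$. These statements follow from $C^1$ cell decomposition.

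**(S3)** A definable function $\varphi$ on $(0,1)$ either vanishes for all small $t$, or satisfies $\varphi(t)/t^r\to a\ne0$ and $t\varphi'(t)/\varphi(t)\to r$ as $t\downarrow0$, for some rational $r$ and real $a$.

The first lemma turns one-sided complementarity into two-sided complementarity.

**Lemma 2.** *Assume that the constraints are subanalytic and $x^*\in\Omega$. There are $M,\delta>0$ such that, for $\|x-x^*\|\le\delta$ and all multipliers,*

$$c\le M\big(s+\|x-x^*\|\,\|w\|\big).$$

*Proof.* Otherwise, by (S1), there are definable $x(t)$ and $\nu(t)=(\lambda(t),\mu(t))$, for $0<t<1$, such that

$$\|x(t)-x^*\|\le t,\qquad s+\|x-x^*\|\,\|w\|<tc. \tag{5}$$

Put $F=(h,g)$, $\varphi_l(t)=F_l(x(t))$ and $\pi_l=\nu_l\varphi_l$. Then $c=\sum_l|\pi_l|$ and $s=\sum_l(\pi_l)_-$.

If $F_l(x^*)=0$, then by (S3) either $\varphi_l$ vanishes for small $t$ or $t\varphi_l'/\varphi_l$ has a positive limit. If $F_l(x^*)\neq0$, then $F_l$ is an inactive inequality, so $\pi_l\le0$ for small $t$ and $t\varphi_l'/\varphi_l\to0$. Hence there are $a,b>0$ such that, for small $t$ and all $l$,

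$$t\nu_l\varphi_l'\ge a(\pi_l)_+-b(\pi_l)_-\,.$$

By (S3) we may also assume that $\|tx'(t)\|\le b\|x(t)-x^*\|$. Summing over $l$, we obtain

$$b\|x-x^*\|\,\|w\|\ge t\,w^Tx'\ge ac-(a+b)s.$$

With (5), this gives $ac\le(a+b)tc$ and $c>0$ for all small $t$, which is impossible. □

Together with Lemma 1(a), this has the following consequence.

**Corollary 1.** *For subanalytic constraints, strong AGP and CAKKT are equivalent.*

We need a counterpart of (S3) for derivatives with respect to parameters. It is a form of Puiseux's theorem with parameters, and we include a proof. We write $\partial_l=\partial/\partial\theta_l$.

**Lemma 3.** *Let $U\subset\mathbb R^N$ be an open cube and let $\varphi(\theta,t)$ be definable on $U\times(0,1)$. There are an open cube $V\subset U$ and $\tau,M>0$ such that $\varphi$ is $C^1$ and $|\partial_l\varphi|\le M|\varphi|$ on $V\times(0,\tau)$, for $l=1,\dots,N$.*

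*Proof.* By (S2), we may start from a set $V\times(0,\tau)$ on which $\varphi$ is $C^1$. Let $\psi$ be definable on this set. By (S3), $V$ is covered by the countably many definable sets

$$\{\theta\mid\psi(\theta,t)=0\text{ for }0<t<1/k\},\qquad\{\theta\mid t^r/k\le|\psi(\theta,t)|\le kt^r\text{ for }0<t<1/k\},$$

where $r\in\mathbb Q$ and $k>1/\tau$ is an integer. One of them is not null, so it contains a cube.

Apply this in turn to $\varphi,\partial_1\varphi,\dots,\partial_N\varphi$, shrinking $V$ and $\tau$ each time. Each of these functions then vanishes identically or satisfies such a two-sided bound, and we may use a common $k$.

If $\varphi$ or $\partial_l\varphi$ vanishes identically, there is nothing to prove. Otherwise let $r$ and $r_l$ be their exponents. The mean value theorem, on a segment of length $a$ in $V$ parallel to the $l$-th axis, gives $at^{r_l}/k\le2kt^r$. Thus $|\partial_l\varphi|\le kt^{r_l}\le(2k^4/a)|\varphi|$. □

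The next lemma describes what happens when the rewriting and a limit point $\bar x$ vary together.

**Lemma 4.** *Assume that the constraints are subanalytic. Let $\xi(\theta)=(A(\theta),C(\theta))\in\mathcal G$ and $\bar x(\theta)\in\mathbb R^n$ be definable and $C^1$ on an open cube $U\subset\mathbb R^N$. Let $x,\lambda,\mu$ be definable functions on $U\times(0,1)$, with $x$ bounded. Put*

$$\Delta_l=\lambda^T(\partial_lA)h(x)+\mu^T(\partial_lC)h(x).$$

*Then there are an open cube $V\subset U$ and $\tau,M>0$ such that, on $V\times(0,\tau)$ and for all $l$,*

$$\big|\Delta_l+w_\xi^T\partial_l\bar x\big|\le M\big(c_\xi+\|x-\bar x\|\,\|w_\xi\|\big). \tag{6}$$

*Proof.* Consider $H=Ah(x)$ and $G=g(x)+Ch(x)$ as functions of $(\theta,t)$. Apply Lemma 3 successively to the components of $H$, $G$ and $x-\bar x$. On the resulting set $V\times(0,\tau)$,

$$|\lambda^T\partial_lH+\mu^T\partial_lG|\le Mc_\xi,\qquad\|\partial_lx-\partial_l\bar x\|\le M\|x-\bar x\|.$$

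By the chain rule, $\lambda^T\partial_lH+\mu^T\partial_lG=\Delta_l+w_\xi^T\partial_lx$. These three relations give (6). □

From now on $N=m(m-1)/2+pm$ is the dimension of $\mathcal G$. If $N=0$, then $m=1$ and $p=0$. In that case $e=c_\xi$, and the two theorems below follow from Lemma 2 and the results of Section 2. So we assume $N\geq1$.

The manifold $\mathcal G$ is covered by finitely many Cayley charts

$$\theta=(S,C)\ \longmapsto\ \xi(\theta)=\big(A_0(I-S)(I+S)^{-1},\,C\big), \tag{7}$$

where $A_0\in O(m)$ is fixed and $S$ is skew-symmetric. These charts are definable. By (S2), a definable subset of $\mathcal G$ that is not null contains the image of an open cube under one of them.

**Lemma 5.** *Let $\xi(\theta)$ be a chart (7) and fix $\theta$. There is $M>0$ such that, for all $(x,\lambda,\mu)$,*

$$e\le M\Big(c_\xi+\sum_{l=1}^N|\Delta_l|\Big).$$

*Proof.* The pairs $(\partial_lA,\partial_lC)$ span the tangent space of $\mathcal G$. This space consists of the pairs $(BA,Y)$ with $B$ skew-symmetric and $Y\in\mathbb R^{p\times m}$ arbitrary.

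Put $H=Ah(x)$. It follows that each of the numbers $\mu_ih_j(x)$ and $\lambda_iH_j-\lambda_jH_i$ is a linear combination of the $\Delta_l$, with coefficients that depend only on $\theta$. The former numbers bound $\|\mu\|\,\|h(x)\|$. To bound $\|\lambda\|\,\|h(x)\|$, use $|\lambda^TH|\le c_\xi$ and Lagrange's identity

$$\|\lambda\|^2\|h(x)\|^2=(\lambda^TH)^2+\sum_{i<j}(\lambda_iH_j-\lambda_jH_i)^2.\qquad\square$$

We can now treat a point that is fixed before the rewriting is drawn.

**Theorem 2.** *Assume that the constraints are subanalytic and fix $x^*\in\Omega$. For almost every $\xi\in\mathcal G$ there are $M,\delta>0$ such that, for $\|x-x^*\|\le\delta$ and all multipliers,*

$$(\|\lambda\|_1+\|\mu\|_1)\,\|h(x)\|\le M\big(s_\xi+\|x-x^*\|\,\|w_\xi\|\big). \tag{8}$$

*For such $\xi$ and every $C^1$ objective function, a sequence converging to $x^*$ is a strong AGP sequence for $(g_\xi,h_\xi)$ if and only if it is a wide AGP sequence.*

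*Proof.* Let $E^*$ be the set of those $\xi$ such that, for every $t\in(0,1)$, some $(x,\lambda,\mu)$ satisfies

$$\|x-x^*\|\le t,\qquad c_\xi+\|x-x^*\|\,\|w_\xi\|<te. \tag{9}$$

This set is definable. Suppose that it is not null. Then it contains $\xi(U)$ for a chart (7) and an open cube $U$. By (S1), we can choose $(x,\lambda,\mu)$ in (9) as a definable function of $(\theta,t)$.

Apply Lemma 4 with $\bar x\equiv x^*$, and fix $\theta\in V$. By Lemma 5, (6) and (9), we have $0<e\le Mte$ for all small $t$. This is impossible, so $E^*$ is null.

If $\xi\notin E^*$, there is $t>0$ such that $e\le t^{-1}(c_\xi+\|x-x^*\|\,\|w_\xi\|)$ whenever $\|x-x^*\|\le t$. Lemma 2, applied to $(g_\xi,h_\xi)$, then gives (8). The last assertion follows from (8), Lemma 1 and Property 1. □

**Remark.** Let $p=0$ and $H=Ah$. Theorem 2 says that, for almost every $A\in O(m)$ and all $x$ near $x^*$,

$$\|\lambda\|\,\|H(x)\|\le M\|x-x^*\|\,\|H'(x)^T\lambda\|\quad\text{whenever }\lambda_jH_j(x)\ge0\text{ for all }j.$$

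For $m=1$ this is the inequality of [6]. The sign restriction cannot be removed by any choice of $A$. To see this, take $h(y,u)=(u,yu)$, $x^*=0$ and $A^T\lambda=(-y,1)$, so that $H'(y,u)^T\lambda=(u,0)$.

The null set in Theorem 2 depends on $x^*$, and the union of these sets may be all of $\mathcal G$. Indeed, in the example of the Introduction the spurious point simply moves when the basis changes. The main theorem shows that, for almost every rewriting, a spurious point of this kind is never one that the given description accepts.

**Theorem 3.** *Assume that the constraints are subanalytic. There is a null set $E\subset\mathcal G$, depending only on $g$ and $h$, with the following property. For every $\xi\notin E$, every $C^1$ function $f$ and every $x^*\in\Omega$, these statements are equivalent:*

*(a) $x^*$ satisfies strong AGP both for $(g,h)$ and for $(g_\xi,h_\xi)$;*

*(b) $x^*$ satisfies wide AGP;*

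*(c) $x^*$ satisfies strong AGP for every rewriting (2).*

*The equivalence remains true with CAKKT in place of strong AGP. Moreover, when these statements hold, every strong AGP sequence for $(g_\xi,h_\xi)$ that converges to $x^*$ is a wide AGP sequence.*

No relation is assumed between the two sequences implicit in (a).

*Proof.* For a positive integer $R$, let $E_R$ be the set of those $\xi$ for which there exist $\bar x\in\Omega$ with $\|\bar x\|\le R$, $v\in\mathbb R^n$ and $\kappa>0$ with the following property. For every $t\in(0,1)$ there is a triple $(x,\lambda,\mu)$ such that

$$\|x-\bar x\|\le t,\qquad\|w_\xi-v\|\le t,\qquad c_\xi\le t,\qquad e\ge\kappa, \tag{10}$$

and there is a triple $(\tilde x,\tilde\lambda,\tilde\mu)$ such that

$$\|\tilde x-\bar x\|\le t,\qquad\|w(\tilde x,\tilde\lambda,\tilde\mu)-v\|\le t,\qquad c(\tilde x,\tilde\lambda,\tilde\mu)\le t. \tag{11}$$

The set $E_R$ is definable and does not involve $f$. We claim that it is null.

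Otherwise it contains $\xi(U)$ for a chart (7) and an open cube $U$. By (S1), choose $\bar x,v,\kappa$ as definable functions of $\theta$, and then choose both triples as definable functions of $(\theta,t)$. After shrinking $U$, we may assume that $\bar x$ is $C^1$.

Apply Lemma 4 to the second triple, with the constant rewriting $(I,0)$. For this rewriting the terms $\Delta_l$ vanish. Letting $t\downarrow0$ in (6) and using (11), we obtain a cube $V\subset U$ on which

$$v(\theta)^T\partial_l\bar x(\theta)=0,\qquad l=1,\dots,N. \tag{12}$$

Next, apply Lemma 4 on $V$ to the first triple, with the rewriting $\xi(\theta)$. Fix $\theta$ in the resulting cube and let $t\downarrow0$. By (10), the right-hand side of (6) tends to zero and $w_\xi\to v(\theta)$. So, by (12),

$$\Delta_l\ \to\ -v(\theta)^T\partial_l\bar x(\theta)=0,\qquad l=1,\dots,N.$$

Lemma 5 now gives $e\to0$, which contradicts $e\ge\kappa(\theta)$. This proves the claim, and $E=\bigcup_RE_R$ is null.

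Let $\xi\notin E$ and assume (a). Take any strong AGP sequence for $(g_\xi,h_\xi)$ that converges to $x^*$. By Lemmas 1 and 2, it has multipliers with $w_\xi^k\to v:=-\nabla f(x^*)$ and $c_\xi^k\to0$. By Corollary 1, applied to $(g,h)$, condition (11) can be met for every $t$ with $\bar x=x^*$. If $e^k$ did not tend to zero, a subsequence would provide (10) for some $\kappa>0$, and $\xi$ would belong to $E$. Hence $e^k\to0$. By Lemma 1(b) and Property 1, the sequence is a wide AGP sequence. This proves (b) and the last assertion of the theorem.

Assume (b). By Lemmas 1 and 2, there are $x^k\to x^*$ and multipliers with $w^k\to-\nabla f(x^*)$ and $c^k+e^k\to0$. By (3), CAKKT holds for every rewriting, and therefore so does strong AGP. This proves both versions of (c).

Each version of (c) implies the corresponding version of (a), and the CAKKT version of (a) implies the strong AGP version. □

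Combining Theorem 3 with Property 2, we find that the two remedies of [10] coincide once a random description is added. No convexity is needed.

**Corollary 2.** *Let $g$ and $h$ be analytic, let $\xi\notin E$, and assume that (4) holds at $x^*\in\Omega$, as it does when $h$ is affine. Then $x^*$ satisfies strong AGP for both $(g,h)$ and $(g_\xi,h_\xi)$ if and only if it is the limit of an AGP sequence with $h(x^k)=0$. If $p=0$, this holds if and only if $x^*$ is a KKT point.*

For polynomials with rational coefficients, the second description can be prescribed once and for all.

**Corollary 3.** *Let $\xi$ be given by (7) with $A_0=I$, and assume that the $N$ coordinates of $\theta$ are algebraically independent over $\mathbb Q$. Then $\xi\notin E$ for all polynomial maps $g$ and $h$ with rational coefficients.*

*Proof.* The set $E$ is described by (10) and (11), with no bound on $\bar x$. By the Tarski–Seidenberg theorem, its preimage under the chart is determined by the signs of finitely many nonzero polynomials with rational coefficients. None of them vanishes at $\theta$. So, if $\theta$ belonged to the preimage, a neighborhood of $\theta$ would too. This is impossible because $E$ is null. □

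For instance, when $m=2$ and $p=0$ one may always rotate the equations by one radian, since $\tan(1/2)$ is transcendental.

**Remarks.** One family of problems shows the limits of Theorem 3. Let $y\in\mathbb R$, let $u$ be a further scalar or vector variable, and consider

$$\text{Minimize }-y\quad\text{subject to}\quad h_1=\alpha(u)=0,\quad h_2=\beta(u)+y\,\alpha(u)=0, \tag{13}$$

where $\alpha(0)=\beta(0)=0$. Since $\partial h/\partial y=(0,h_1)$, the step $(1,0)$ belongs to $D_W(y,u)$ at every point. Thus $d_W\equiv(1,0)$, and no point satisfies wide AGP. Statement (c) also fails everywhere, because the rewriting $(h_1,h_2-yh_1)$ does not involve $y$.

Every invertible $2\times2$ matrix $A$ has a row proportional to $(-\sigma,1)$ for some $\sigma\in\mathbb R$. Suppose that $u^k\to0$, that $\alpha(u^k)\ne0$, that each $u^k$ is a critical point of $\beta/\alpha$, and that

$$y^k:=\sigma-(\beta/\alpha)(u^k)\to y^*.$$

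At $(y^k,u^k)$ the function $h_2-\sigma h_1=\alpha\cdot(\beta/\alpha+y-\sigma)$ vanishes, and its gradient is $(\alpha(u^k),0)$. For the equations $Ah=0$, every step in $D_S(y^k,u^k)$ therefore has zero $y$-component, and $d_S(y^k,u^k)=0$. So $(y^*,0)$ satisfies strong AGP for $Ah$. Putting a multiplier on that row alone shows that it satisfies CAKKT too. We make three choices of $\alpha$ and $\beta$.

1. *One constant rewriting need not suffice.* Take $\alpha=u$ and $\beta=0$, as in the Introduction. For every invertible $A$, the point $(\sigma,0)$ satisfies strong AGP for $Ah$. For $A=I$ only the origin does: CAKKT requires $\lambda_2^ku^k\to1$ and $\lambda_2^ky^ku^k\to0$. The example also shows that wide AGP is strictly stronger than CAKKT for polynomial constraints.

2. *No finite list of constant rewritings serves all polynomial problems.* Given invertible matrices $A_1,\dots,A_r$, choose corresponding numbers $\sigma_1,\dots,\sigma_r$. Let $\psi$ be a polynomial of degree less than $2r$ with $\psi(i)=\sigma_i$ and $\psi'(i)=0$ for $i=1,\dots,r$. Take the polynomials $\alpha=u_1^{2r}$ and $\beta=u_1^{2r}\psi(u_2/u_1)$. The sequence $u^k=(1/k,i/k)$ shows that the origin satisfies strong AGP for $A_ih$, for each $i$.

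3. *Subanalyticity cannot be replaced by $C^\infty$ smoothness.* Let $\{\sigma_k\}$ be dense in $\mathbb R$, with $|\sigma_k|\le k$. Let $\chi$ be a smooth function that is supported in $(-1/2,1/2)$ and equals $1$ near $0$. For scalar $u\ne0$ put
$$\alpha(u)=\exp(-1/u^2),\qquad\beta(u)=\alpha(u)\sum_{k\ge1}\sigma_k\,\chi(1/u-k).$$
Near $0$, each derivative of the sum is bounded by a constant times a power of $1/|u|$, so $\alpha$ and $\beta$ are $C^\infty$. The point $1/k$ is critical for $\beta/\alpha$, with value $\sigma_k$, and every real $\sigma$ is the limit of a subsequence of $\{\sigma_k\}$. Hence the origin satisfies strong AGP and CAKKT for $Ah$, for every invertible $A$. Both Theorem 2 and Theorem 3 fail for these constraints.

## 4 Conclusions

For subanalytic constraints and $\gamma<0$, wide AGP is exactly what remains of strong AGP, and of CAKKT, when their dependence on the rewritings (2) is removed. The given description and one random description already determine it. The reason is visible in Lemma 4. The derivatives of the Lagrangian with respect to the rewriting are combinations of the products of multipliers and residuals that CAKKT leaves uncontrolled.

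The results bear on stopping criteria. Suppose that a method generates strong AGP sequences and is applied to $(g_\xi,h_\xi)$ with $\xi\notin E$. By Theorems 1 and 3, any run that converges to a local minimizer also passes the wide test. This can fail without the random rewriting. In the problem of minimizing $-y$ subject to $u=yu=y^2=0$, the points $(y,u)=(0,1/k)$ converge to the minimizer with $d_S=0$ and $d_W=(1,0)$. On the other hand, a random rewriting does not by itself exclude spurious limits, as the first counterexample shows. The wide test must still be applied.

We have not treated $\gamma=0$, where the multipliers obey exact sign conditions and Lemma 1 does not apply. Nor does our argument estimate the constant in (8). It would be useful to know how this constant is distributed, for polynomials of a given degree, when the rewriting is drawn at random.
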